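# Efficiency of Hausdorff-Ball Confidence Sets in Regular Moment Inequality Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

I determine how tightly a confidence set can enclose an identified set. The model has finitely many moment inequalities, Donsker moment functions, linearly independent binding gradients and non-degenerate boundary noise. The identified set need not be convex. Tightness is measured by the local asymptotic minimax $\beta$-quantile of the *excess*, the largest distance from a reported point to the identified set. For coverage $1-\alpha>1/2$ and $\beta\in(\alpha,1)$, I express the infimum of this quantile over all valid confidence sets as the value of a Gaussian problem. At $\beta=1-\alpha$ the infimum is attained by the bootstrap Hausdorff ball, which enlarges the plug-in estimate by the same amount everywhere. At other quantiles I find the ball's exact worst-case inefficiency, which is $3/2$ at the median. Level sets of a studentized criterion can miss the bound by an arbitrarily large factor. The key tool is Ehrhard's inequality.

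Keywords: partial identification, confidence sets, Hausdorff distance, Ehrhard's inequality.
JEL Classification Codes: C12, C14, C15.

## 1. Introduction

If a confidence set must contain the identified set with probability $1-\alpha$, how far beyond that set must it reach? Ito (2026) derives a local asymptotic minimax bound for *estimating* a possibly non-convex identified set in the Hausdorff metric. He also proposes a confidence set, the Hausdorff ball, which enlarges the estimate by a bootstrap radius. He compares it with other confidence sets by simulation, using the median Hausdorff distance to the identified set. His efficiency theory does not say how small that distance can be under a coverage requirement.

There is reason to expect the ball to be wasteful. It gives a precisely estimated part of the boundary the same margin as a noisy part, and the usual remedy is to make margins proportional to standard errors. This paper shows that, when tightness is measured by distance, the equal margin has an exact optimality property and the usual remedy can be much worse.

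**Main results.** I consider finitely many moment inequalities under the regularity conditions in Assumption 3.1, the main one being linear independence of the binding gradients. Let $\Psi$ be the standard normal distribution function. Throughout,

$$\alpha\in(0,\tfrac12),\qquad \beta\in(\alpha,1),\qquad z_1:=\Psi^{-1}(1-\alpha),\qquad z_2:=\Psi^{-1}(\beta),\qquad \bar z:=\tfrac12(z_1+z_2)>0 .$$

I rank confidence sets by the limiting $\beta$-quantile of $\sqrt n$ times the excess, in the worst case over local perturbations of the data distribution. Every confidence set with correct local coverage competes, whatever its shape. There are three findings.

First, I derive the efficiency bound $r^*(\alpha,\beta)$ and show that feasible confidence sets come arbitrarily close to it (Theorem 4.1).

Second, the Hausdorff ball is valid, and it attains the bound when $\beta=1-\alpha$. Thus no valid 95% confidence set has a smaller worst-case 95th percentile of the excess, however unequal the noise along the boundary. For general $\beta$ the ball exceeds the bound by at most the factor

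$$1+\frac{|z_1-z_2|}{2(z_1+z_2)}, \tag{1}$$

and no smaller factor works for all models (Theorem 5.1). For $\alpha\le1/4$ the factor $3/2$ also holds for the median of the full Hausdorff distance (Corollary 5.2).

Third, no finite factor works for studentized level sets, even with one parameter and one inequality (Proposition 5.3).

**Theoretical framework.** Estimation bounds rest on Anderson's lemma, which concerns symmetric events. Coverage and excess are one-sided. A confidence set with excess at most $r$ has to divide $r$, at each boundary point, between an allowance for inward errors and an allowance for outward errors. The two kinds of error have the same Gaussian law. Ehrhard's inequality then implies that an equal division maximizes the sum of the two success probabilities on the probit scale. The equal division is the Hausdorff ball.

### 1.1. Literature

The closest paper is Ito (2026), which extends efficiency theory beyond the convex models of Kaido and Santos (2014). I take from it the model, the description of local deviations by displacement fields, and the bootstrap ball. Its Lemma B.6 symmetrizes a convex set by the Prékopa–Leindler inequality, and Lemma 4.2 below is a one-sided relative of that step. Its bound concerns two-sided losses and estimators that are asymptotically continuous displacements of the identified set. That class does not allow corners to be rounded, as the ball does. I place no such restriction on competitors and do not assume positive reach. Theorem 5.1(a) also supplies, under Assumption 3.1, the proof of bootstrap validity left open there.

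Confidence sets for identified sets are built from criterion functions by Chernozhukov et al. (2007), Bugni (2010), Romano and Shaikh (2010) and Chen et al. (2018). Hausdorff balls appear in Beresteanu and Molinari (2008) and Kaido (2016) for convex sets, and in Chen et al. (2017) for density level sets. Chernozhukov et al. (2015) recommend weighted statistics over the Hausdorff distance on grounds of invariance and precision. To my knowledge, this literature has no sharp lower bound on the excess.

Quantiles of excess length are the criterion used by Armstrong and Kolesár (2018) for one-sided intervals for a scalar functional. Freyberger and Rai (2018) and Montiel Olea and Plagborg-Møller (2019) study optimal simultaneous bands for point-identified parameters, with losses based on the band's width. The excess differs from a width because it depends on the unknown set.

### 1.2. Organization

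Section 2 gives an example and Section 3 the framework. Section 4 derives the bound, and Section 5 evaluates existing confidence sets against it. Section 6 concludes. Proofs are in the appendices.

## 2. Motivating example

Suppose the identified set is a union of intervals with a large number $N$ of endpoints, estimated with independent normal errors. Measure distances in units of $n^{-1/2}$. The first endpoint has error $Z\sim N(0,1)$. The others have small variances, such that the largest of their errors is close to a constant $b\in(0,z_1)$. Three confidence sets have coverage close to $1-\alpha$:

| Confidence set | Margins | Approximate excess |
|---|---|---|
| Hausdorff ball | $z_1$ at every endpoint | $z_1+\max\{Z,b\}$ |
| Tailored | $z_1$ at the first endpoint, just over $b$ elsewhere | $\max\{z_1+Z,\,2b\}$ |
| Studentized | about $\sqrt{2\log N}$ standard errors | $\sqrt{2\log N}+Z$ |

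Studentizing charges the noisy endpoint for the multiplicity of all the others. Tailoring improves on the ball at the median, by the factor $3/2$ when $b=z_1/2$. At the $(1-\alpha)$-quantile it gains nothing, since both sets give $2z_1$. The results below show that this example is the worst case for the ball.

## 3. Modeling framework

### 3.1. Problem settings

The data $X_1,\dots,X_n$ are i.i.d. with law $P$. Let $\Theta\subset\mathbb R^d$ be compact. Given a moment function $m(\theta,x)\in\mathbb R^{d_m}$ and a known map $q:\mathbb R^{d_m}\to\mathbb R^J$, define

$$\Phi(\theta,P):=q(Pm(\theta,\cdot)),\qquad \Theta_I(P):=\{\theta\in\Theta:\Phi(\theta,P)\le0\}.$$

Fix $P_0$, and write $\Phi:=\Phi(\cdot,P_0)$ and $\Theta_I:=\Theta_I(P_0)$.

**Assumption 3.1.**

(i) The class $\{m(\theta,\cdot)\}_{\theta\in\Theta}$ is $P_0$-Donsker, and $\theta\mapsto m(\theta,\cdot)$ is continuous in $L^2(P_0)$. The map $q$ is continuous, and it is $C^1$ near $\{P_0m(\theta,\cdot):\theta\in\Theta\}$.

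(ii) $\Theta_I$ is a non-empty subset of the interior of $\Theta$, and $\Phi$ is $C^1$ near $\Theta_I$. At each point of $\Theta_I$ the gradients of the binding restrictions are linearly independent.

(iii) The constant $\sigma$ in (2) below is positive.

Write $\vec d(A,B):=\sup_{a\in A}d(a,B)$, with $\vec d(\emptyset,B)=0$ and $d(x,\emptyset)=\infty$. The Hausdorff distance $d_H$ is the larger of the two directed distances, and $A^\rho:=\{x:d(x,A)\le\rho\}$.

The plug-in estimator $\widehat\Theta_I$ is the closure of $\Theta_I(\mathbb P_n)$. Its bootstrap version $\widehat\Theta_I^*$ replaces $\mathbb P_nm$ by

$$\mathbb P_n^*m:=\mathbb P_nm+n^{-1}\textstyle\sum_ie_i\{m(\cdot,X_i)-\mathbb P_nm\},$$

with independent $e_i\sim N(0,1)$. Convergence of these statistics is understood in outer probability where needed.

The local models are $dP_{n,s}:=(1+s/\sqrt n)\,dP_0$. Here $s$ ranges over the space $\mathcal S$ of bounded measurable functions with $P_0s=0$. Write $\Theta_{n,s}:=\Theta_I(P_{n,s})$.

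### 3.2. Local geometry

Let $\mathcal C$ be the space of continuous fields $g:\Theta\to\mathbb R^d$ with the supremum norm. For $K\subset\Theta$ put $K\oplus_tg:=\{p+tg(p):p\in K\}$. I omit $t$ when $t=n^{-1/2}$. For bounded $f:\Theta\to\mathbb R^J$, let $\Theta[f]$ be the closure of $\{\theta\in\Theta:\Phi(\theta)+f(\theta)\le0\}$. Define

$$\mathcal N:=\{(p,u):p\in\Theta_I,\ \|u\|=1,\ d(p+\rho u,\Theta_I)=\rho\text{ for some }\rho>0\},\qquad [g]:=\sup_{(p,u)\in\mathcal N}u^\top g(p).$$

Thus $\mathcal N$ collects the outward proximal normals, and $[g]$ is the largest outward displacement caused by $g$. The next three lemmas hold under Assumption 3.1.

**Lemma 3.2 (Local deviation).** *There is a continuous $A:\Theta\to\mathbb R^{d\times J}$ with the following properties.*

*(a) $\nabla\Phi_j(p)^\top A(p)y=-y_j$ for all $y\in\mathbb R^J$ whenever restriction $j$ binds at $p\in\Theta_I$.*

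*(b) If $f_n\to f$ uniformly, $f$ is continuous and $t=t_n\downarrow0$, then $d_H(\Theta[tf_n],\Theta_I\oplus_tAf)=o(t)$.*

**Lemma 3.3 (Directed distances).** *As $t\downarrow0$, the following hold.*

*(a) $t^{-1}\vec d(\Theta_I\oplus_tg,\Theta_I\oplus_tg')\to[g-g']_+$ for all $g,g'\in\mathcal C$.*

*(b) For each $(p,u)\in\mathcal N$ there is $x\in\mathbb R^d$ such that $t^{-1}\{d(x,\Theta_I)-d(x,\Theta_I\oplus_tg)\}\to u^\top g(p)$ for all $g\in\mathcal C$.*

Let $\mathcal G$ be the centered Gaussian process on mean-zero functions in $L^2(P_0)$ with covariance $P_0ss'$. Put

$$\psi(\theta,\cdot):=\nabla q(P_0m(\theta,\cdot))\{m(\theta,\cdot)-P_0m(\theta,\cdot)\},\qquad D(\theta):=\mathcal G(\psi(\theta,\cdot)).$$

By Assumption 3.1(i), $D$ has a version with continuous paths. The limiting displacement of the estimator is $V:=AD$, a centered Gaussian element of $\mathcal C$. Define

$$Y(p,u):=u^\top V(p),\qquad M:=\sup_{\mathcal N}Y,\qquad \sigma^2:=\sup_{\mathcal N}\operatorname{Var}Y. \tag{2}$$

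Let $F$ be the distribution function of $M$, and let $c(z):=\inf\{t:F(t)\ge\Psi(z)\}$.

**Lemma 3.4 (Limit laws).** *Under $P_{n,s}^n$, jointly over finitely many $v\in\mathcal C$,*

$$\sqrt n\,\vec d(\Theta_{n,s},\widehat\Theta_I\oplus v)\rightsquigarrow[-V-v]_+,\qquad \sqrt n\,\vec d(\widehat\Theta_I\oplus v,\Theta_{n,s})\rightsquigarrow[V+v]_+ .$$

*With $(\widehat\Theta_I,\widehat\Theta_I^*)$ in place of $(\Theta_{n,s},\widehat\Theta_I)$, the same limits hold conditionally on the data, in $P_0$-probability.*

*Proofs.* See Appendix B.1. □

### 3.3. Criterion

A confidence set $C_n$ is any random compact subset of $\mathbb R^d$ determined by the data and an independent randomization. It may be empty.

**Definition 3.5.** The sequence $C=\{C_n\}$ is *valid* if $\liminf_nP_{n,s}^n(\Theta_{n,s}\subset C_n)\ge1-\alpha$ for every $s\in\mathcal S$. Its *$\beta$-quantile of excess* is

$$Q_\beta(C):=\inf\Big\{r>0:\ \liminf_nP_{n,s}^n\big(\sqrt n\,\vec d(C_n,\Theta_{n,s})\le r\big)\ge\beta\ \text{ for every }s\in\mathcal S\Big\}.$$

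Whenever $C_n$ covers the identified set, its excess equals its Hausdorff distance from that set.

## 4. Efficiency bounds for confidence sets

For a margin function $w:\mathcal N\to[-\infty,\infty]$, let

$$\Gamma(w):=\mathbb P(Y\le w\text{ on }\mathcal N).$$

Think of pushing the estimate outward by $w/\sqrt n$. In the limit it covers if $Y+w\ge0$, and its excess is at most $r$ if $Y+w\le r$. Since $Y$ is symmetric, these events have probabilities $\Gamma(w)$ and $\Gamma(r-w)$. Accordingly, let

$$R(r):=\{(x,y)\in[0,1]^2:\ x\le\Gamma(w),\ y\le\Gamma(r-w)\text{ for some }w\}.$$

Let $\mathcal R(r)$ be the closed convex hull of $R(r)$, which allows for a random choice of margin. These sets increase with $r$. Define

$$r^*=r^*(\alpha,\beta):=\inf\{r>0:(1-\alpha,\beta)\in\mathcal R(r)\}.$$

**Theorem 4.1 (Local asymptotic minimax bound).** *Suppose that Assumption 3.1 holds.*

*(a) Every valid sequence $C$ satisfies $Q_\beta(C)\ge r^*$.*

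*(b) There are randomized sequences $C^{(1)},C^{(2)},\dots$, constructed without knowledge of $P_0$, with the following property. At every $P_0$ satisfying Assumption 3.1, each $C^{(K)}$ is valid and $\lim_{K\to\infty}Q_\beta(C^{(K)})=r^*$.*

*Proof.* See Appendix B.2. □

The definition of $r^*$ involves an optimization over all margin functions. The next lemma bounds it by a single quantile of $M$.

**Lemma 4.2 (Equal division).** *Under Assumption 3.1, let $r>0$ and $\delta:=2\max\{0,\Psi^{-1}(F(r/2))\}$. Then $\delta<\infty$, and every $(x,y)\in\mathcal R(r)$ satisfies*

$$y\le\Psi(\delta-\Psi^{-1}(x)). \tag{3}$$

*Consequently $r^*\ge2c(\bar z)$.*

*Proof.* See Appendix B.2. □

For an interval with one noisy endpoint, $2c(\bar z)=\sigma(z_1+z_2)$. This is the Neyman–Pearson bound for a one-sided interval. In general, $c(\bar z)$ accounts for the whole boundary at once.

## 5. Efficiency of existing confidence sets

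### 5.1. Hausdorff-ball confidence set

Following Ito (2026, Section 5.3), let $\zeta_n$ be the conditional $(1-\alpha)$-quantile of $\sqrt n\,\vec d(\widehat\Theta_I,\widehat\Theta_I^*)$. The Hausdorff ball is

$$C_n^H:=(\widehat\Theta_I)^{\zeta_n/\sqrt n}.$$

**Theorem 5.1 (Efficiency of the Hausdorff ball).** *Suppose that Assumption 3.1 holds.*

*(a) $P_{n,s}^n(\Theta_{n,s}\subset C_n^H)\to1-\alpha$ for every $s\in\mathcal S$, and $Q_\beta(C^H)=c(z_1)+c(z_2)$.*

*(b) The ball minimizes $Q_{1-\alpha}$ among all valid sequences:*

$$Q_{1-\alpha}(C^H)=r^*(\alpha,1-\alpha)=2c(z_1).$$

*(c) The ratio $Q_\beta(C^H)/r^*(\alpha,\beta)$ is at most the factor (1). Its supremum over models satisfying Assumption 3.1 equals (1).*

*Proof.* See Appendix B.3. □

At $\alpha=0.05$ the factor is about $1.06$ for $\beta=0.9$ and $1.16$ for $\beta=0.8$. At the median it is $3/2$ for every $\alpha$. Part (c) also shows that $1-\alpha$ is the only quantile at which the ball is optimal in every model.

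The simulations in Ito (2026) report the median of $d_H$. Let $Q^H$ denote $Q_{1/2}$ with $d_H$ in place of $\vec d$.

**Corollary 5.2.** *If Assumption 3.1 holds and $\alpha\le1/4$, then $Q^H(C^H)\le\frac32Q^H(C)$ for every valid $C$.*

*Proof.* See Appendix B.3. □

### 5.2. Studentized level sets

Take one inequality and let $q$ be the identity. A level set of the studentized criterion has the form

$$C_n^S:=\{\theta\in\Theta:\sqrt n\,\Phi(\theta,\mathbb P_n)\le\tau_n\widehat\sigma_n(\theta)\}.$$

Here $\widehat\sigma_n(\theta)$ is the sample standard deviation of $m(\theta,X_i)$, and the critical value $\tau_n$ converges in $P_0$-probability to a constant $\tau$.

**Proposition 5.3.** *There are models with $d=J=1$ satisfying Assumption 3.1, indexed by even integers $N$, such that as $N\to\infty$*

$$r^*\to2\bar z,\qquad Q_\beta(C^H)\to\max\{z_1,z_2\}+\bar z,$$

*while every valid $C^S$ satisfies $Q_\beta(C^S)\ge\Psi^{-1}\big((1-\alpha)^{1/N}\big)+z_2\to\infty$.*

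*Proof.* See Appendix B.3. □

## 6. Discussion

Under Assumption 3.1, a researcher who cares how far a reported value can be from the identified set has a simple default. The Hausdorff ball is optimal at the quantile that matches its confidence level, and it is within a factor $3/2$ of optimal at every $\beta\ge1/2$.

The criterion depends on the metric on $\Theta$, so the results do not contradict arguments for studentizing based on invariance. They are local to regular distributions, and they concern coverage of the whole set. The procedures in Theorem 4.1(b) establish sharpness and are not designed for computation. They toss a coin between two confidence sets, and I do not know whether the coin can always be dropped when $\beta\ge1/2$.

## Appendices

## A. Some primers

Let $\gamma$ be a centered Gaussian measure on a separable Banach space, and let $\mathcal U$ be the unit ball of its Cameron–Martin space. For closed convex sets $H,H'$ of positive measure, $\lambda\in(0,1)$ and $\epsilon>0$,

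$$\Psi^{-1}\gamma(\lambda H+(1-\lambda)H')\ge\lambda\Psi^{-1}\gamma(H)+(1-\lambda)\Psi^{-1}\gamma(H'), \tag{A.1}$$

$$\Psi^{-1}\gamma(H+\epsilon\,\mathcal U)\ge\Psi^{-1}\gamma(H)+\epsilon. \tag{A.2}$$

The first inequality is due to Ehrhard (1983). The second is the Gaussian isoperimetric inequality of Borell and of Sudakov and Tsirelson. See Bogachev (1998, Sections 4.2 and 4.3).

I apply them to the law $\gamma$ of $V$ and the closed convex sets

$$H_w:=\{g\in\mathcal C:u^\top g(p)\le w(p,u)\text{ on }\mathcal N\},$$

for which $\gamma(H_w)=\Gamma(w)$. Every $g\in\mathcal U$ satisfies $[g]\le\sigma$, so (A.2) gives

$$\Gamma(w+a)\ge\Psi\big(\Psi^{-1}(\Gamma(w))+a/\sigma\big),\qquad a>0. \tag{A.3}$$

Taking points of $\mathcal N$ whose variance tends to $\sigma^2$ shows that $F(t)\le\Psi(t/\sigma)$ for all $t$. Also $F(t)>0$ for $t>0$, because $\gamma$ charges every ball around the origin. On $(0,\infty)$, the function $\Psi^{-1}\circ F$ is therefore finite. It is concave by (A.1) and strictly increasing by (A.3). Hence $F$ is continuous and strictly increasing there.

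The same bounds give $c(z)\ge\sigma z$ for all $z$, and $c(z')\le c(z)+\sigma(z'-z)$ for $z'\ge z$. Together they imply

$$c(z')\le c(z)\,z'/z,\qquad 0<z\le z'. \tag{A.4}$$

## B. Proofs

### B.1. Proofs for Section 3

*Proof of Lemma 3.2.* The compact sets $\Theta_\eta:=\{\theta\in\Theta:\max_j\Phi_j(\theta)\le\eta\}$ decrease to $\Theta_I$ as $\eta\downarrow0$. By compactness and Assumption 3.1(ii), I can fix $\eta>0$ with two properties. First, $\Theta_\eta$ lies in an open subset of $\Theta$ on which $\Phi$ is $C^1$. Second, at each $\theta\in\Theta_\eta$ the gradients of the restrictions with $\Phi_j(\theta)\ge-\eta$ are linearly independent.

On $\Theta_\eta$, let $G$ be the Jacobian of $\Phi$ and let $\Lambda:=\operatorname{diag}((-\eta-\Phi_j)_+)$. A null vector of $GG^\top+\Lambda$ is supported on $\{j:\Phi_j\ge-\eta\}$ and is annihilated by $G^\top$, so it is zero. Put $A:=-G^\top(GG^\top+\Lambda)^{-1}$ and extend it continuously to $\Theta$. Then

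$$GA=-I+\Lambda(GG^\top+\Lambda)^{-1}\quad\text{on }\Theta_\eta .$$

Hence the identity in (a) holds at every $\theta\in\Theta_\eta$ for all $j$ with $\Phi_j(\theta)\ge-\eta$.

For (b), fix $\epsilon>0$ and let $g:=Af$ and $b:=A\mathbf 1$. Uniformly over $\theta\in\Theta_\eta$ and such $j$,

$$\Phi_j\big(\theta+t(\pm g+\epsilon b)(\theta)\big)=\Phi_j(\theta)\mp tf_j(\theta)-t\epsilon+o(t).$$

The other restrictions stay below $-\eta/2$ for small $t$.

Take the upper sign and $\theta\in\Theta_I$. For large $n$ the point $\theta+t(g+\epsilon b)(\theta)$ lies in $\Theta[tf_n]$, and it is within $t\epsilon\|b\|_\infty$ of $\theta+tg(\theta)$.

Conversely, suppose $\Phi(\theta)+tf_n(\theta)\le0$. For large $n$ this forces $\theta\in\Theta_\eta$. The lower sign shows that $p:=\theta+t(-g+\epsilon b)(\theta)$ lies in $\Theta_I$. By uniform continuity of $g$, we have $\|p+tg(p)-\theta\|\le t\epsilon\|b\|_\infty+o(t)$, uniformly in $\theta$. Since $\epsilon$ is arbitrary, (b) follows. □

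*Proof of Lemma 3.3.* For (a), let $\Delta:=g-g'$. As in the proof of Lemma 4.3 in Ito (2026), uniformly in $p\in\Theta_I$,

$$d(p+tg(p),\Theta_I\oplus_tg')=d(p+t\Delta(p),\Theta_I)+o(t).$$

Indeed, on both sides the minimizing point of $\Theta_I$ is within $O(t)$ of $p$, and $g'$ is uniformly continuous.

If $(p,u)\in\mathcal N$ with radius $\rho$, then

$$d(p+t\Delta(p),\Theta_I)\ge\rho-\|\rho u-t\Delta(p)\|=t\,u^\top\Delta(p)+O(t^2).$$

This proves the lower bound.

For the upper bound, consider the Lipschitz function $\varphi(a):=d(p+a\Delta(p),\Theta_I)$, with $\varphi(0)=0$. Let $a\in(0,t)$ be a point of differentiability. If $\varphi(a)=0$, then $\varphi'(a)=0$. Otherwise let $p'$ be a nearest point of $\Theta_I$, and let $u'$ be the unit vector from $p'$ towards $p+a\Delta(p)$. Then $(p',u')\in\mathcal N$ and $\|p-p'\|\le2t\|\Delta\|_\infty$. The function $a'\mapsto\|p+a'\Delta(p)-p'\|$ touches $\varphi$ from above at $a$, so

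$$\varphi'(a)=u'^\top\Delta(p)\le[\Delta]+\|\Delta(p)-\Delta(p')\|.$$

Integration gives $\varphi(t)\le t[\Delta]_++o(t)$, uniformly in $p$.

For (b), take $x:=p+(\rho/2)u$, whose unique nearest point in $\Theta_I$ is $p$. We have

$$d(x,\Theta_I\oplus_tg)=\min_{p'\in\Theta_I}\Big\{\|x-p'\|-t\,\frac{(x-p')^\top g(p')}{\|x-p'\|}\Big\}+O(t^2).$$

The minimizers converge to $p$. Evaluating at $p$ gives an upper bound, and evaluating at a minimizer gives a matching lower bound. □

*Proof of Lemma 3.4.* Let $t=n^{-1/2}$. Suppose $f_n\to f$ and $f_n'\to f'$ uniformly, with continuous limits. By Lemma 3.2 and uniform continuity of $v$, the set $\Theta[tf_n]\oplus v$ is within $o(t)$ of $\Theta_I\oplus(Af+v)$. Lemma 3.3(a) then gives

$$\sqrt n\,\vec d\big(\Theta[tf_n]\oplus v,\Theta[tf_n']\big)\to[A(f-f')+v]_+ . \tag{B.1}$$

The reverse distance tends to $[-A(f-f')-v]_+$.

Put $f_s(\theta):=P_0[\psi(\theta,\cdot)s]$, which is continuous. Then $\sqrt n\{\Phi(\cdot,P_{n,s})-\Phi\}\to f_s$ uniformly. The Donsker property, the delta method and Le Cam's third lemma give

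$$D_n:=\sqrt n\{\Phi(\cdot,\mathbb P_n)-\Phi\}\rightsquigarrow D+f_s\quad\text{under }P_{n,s}^n .$$

Since $\widehat\Theta_I=\Theta[tD_n]$, the first claim follows from (B.1) and the extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1).

Let $D_n^*:=\sqrt n\{\Phi(\cdot,\mathbb P_n^*)-\Phi(\cdot,\mathbb P_n)\}$, so that $\widehat\Theta_I^*=\Theta[t(D_n+D_n^*)]$. Apply the multiplier central limit theorems (ibid., Section 2.9) and the delta method under $P_0$. They show that $(D_n,D_n^*)$ converges to two independent copies of $D$, and that $D_n^*\rightsquigarrow D$ conditionally, in probability. By (B.1) and the extended continuous mapping theorem, the bootstrap statistics equal $[\pm(AD_n^*+v)]_++o_P(1)$. The leading terms are Lipschitz in $D_n^*$, which proves the second claim. □

### B.2. Proofs for Section 4

*Proof of Lemma 4.2.* We have $\delta<\infty$ because $F(r/2)<1$. Suppose $\Gamma(w)$ and $\Gamma(r-w)$ are both positive. Then $w$ is finite, and $\frac12H_w+\frac12H_{r-w}\subset H_{r/2}$. By (A.1),

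$$\Psi^{-1}(\Gamma(w))+\Psi^{-1}(\Gamma(r-w))\le2\Psi^{-1}(F(r/2))\le\delta .$$

If either probability is zero, (3) is trivial. Hence (3) holds on $R(r)$.

The right side of (3) is continuous on $[0,1]$. Its derivative is $-\exp\{\delta\Psi^{-1}(x)-\delta^2/2\}$, which is non-increasing because $\delta\ge0$. So (3) defines a closed convex set, and this set contains $\mathcal R(r)$.

If $(1-\alpha,\beta)\in\mathcal R(r)$, then (3) gives $\delta\ge2\bar z>0$. Thus $F(r/2)\ge\Psi(\bar z)$, which means $r\ge2c(\bar z)$. □

*Proof of Theorem 4.1(a).* Let $C$ be valid with $Q_\beta(C)<r$, and fix a small $\epsilon>0$.

*Step 1: discretization.* The process $Y$ has uniformly continuous paths on the totally bounded set $\mathcal N$. Hence there are points $(p_i,u_i)\in\mathcal N$, $i\le k$, and a map $\iota:\mathcal N\to\{1,\dots,k\}$ such that

$$\mathbb P\big(\sup\nolimits_{\mathcal N}|Y-Y_\iota|>\epsilon/2\big)<\epsilon/2,\qquad Y_i:=Y(p_i,u_i).$$

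Here $Y_i=\mathcal G(\psi_i)$ with $\psi_i:=u_i^\top A(p_i)\psi(p_i,\cdot)$.

For orthonormal $s_1,\dots,s_l\in\mathcal S$ and $\kappa\in(0,1)$, put $L_{ij}:=P_0\psi_is_j$ and $Y_i':=\sqrt\kappa\sum_jL_{ij}\mathcal G(s_j)$. The space $\mathcal S$ is dense among mean-zero functions in $L^2(P_0)$. I can therefore choose the $s_j$ and $\kappa$ so that

$$\mathbb P\big(\sup\nolimits_{\mathcal N}|Y-Y'_\iota|>\epsilon\big)<\epsilon. \tag{B.2}$$

*Step 2: from sets to upper confidence bounds.* Take $x_i$ from Lemma 3.3(b), and define

$$U_{n,i}:=\sqrt n\{d(x_i,\Theta_I)-d(x_i,C_n)\}.$$

For $h\in\mathbb R^l$ and $s=\sum_jh_js_j$, Lemmas 3.2 and 3.3(b) give

$$\sqrt n\{d(x_i,\Theta_I)-d(x_i,\Theta_{n,s})\}\to u_i^\top A(p_i)f_s(p_i)=(Lh)_i .$$

Coverage implies $d(x_i,C_n)\le d(x_i,\Theta_{n,s})$, and hence $U_n\ge Lh-o(1)$. An excess of at most $r/\sqrt n$ implies $d(x_i,\Theta_{n,s})\le d(x_i,C_n)+r/\sqrt n$, and hence $U_n\le Lh+r+o(1)$. The $o(1)$ terms are non-random.

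*Step 3: the limit experiment.* Let $Z_n:=\sqrt n\,(\mathbb P_ns_j)_{j\le l}$. The log-likelihood ratio of $P_{n,s}^n$ to $P_0^n$ is $h^\top Z_n-\|h\|^2/2+o_P(1)$. Along a subsequence, $(U_n,Z_n)$ converges in law under $P_0$ in $[-\infty,\infty]^k\times\mathbb R^l$. By Le Cam's third lemma it converges under every $h$ to a pair $(U,Z)$. In this pair $Z\sim N(h,I)$, and the law of $U$ given $Z$ does not depend on $h$. Step 2 and the portmanteau theorem yield

$$\mathbb P_h(U\ge Lh)\ge1-\alpha,\qquad \mathbb P_h(U\le Lh+r)\ge\beta\qquad\text{for all }h. \tag{B.3}$$

*Step 4: a normal prior.* As in van der Vaart (1998, Chapter 8), let $h\sim N(0,\frac{\kappa}{1-\kappa}I)$. Then $\xi:=h-\kappa Z\sim N(0,\kappa I)$ is independent of $(U,Z)$. With $W:=U-\kappa LZ$, integrating (B.3) gives

$$\mathbb P(L\xi\le W)\ge1-\alpha,\qquad\mathbb P(-L\xi\le r-W)\ge\beta .$$

Both $L\xi$ and $-L\xi$ have the law of $Y'$ and are independent of $W$. By (B.2), the random margin $w:=W_\iota+\epsilon$ therefore satisfies

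$$\mathbb E\,\Gamma(w)\ge1-\alpha-\epsilon,\qquad\mathbb E\,\Gamma(r+2\epsilon-w)\ge\beta-\epsilon .$$

Thus $(1-\alpha-\epsilon,\beta-\epsilon)\in\mathcal R(r+2\epsilon)$. Letting $\epsilon\downarrow0$ shows that $(1-\alpha,\beta)\in\mathcal R(r')$ for every $r'>r$. Hence $r^*\le r$. □

*Proof of Theorem 4.1(b).*

*Step 1: a countable family of rules.* A rule consists of rationals $\lambda\in[0,1]$ and $\epsilon,r>0$, together with two finite, possibly empty, lists $\mathcal V_1,\mathcal V_2$ of polynomial fields with rational coefficients. It sets $\mathcal V=\mathcal V_1$ with probability $\lambda$ and $\mathcal V=\mathcal V_2$ otherwise. It then reports

$$\bigcup_{v\in\mathcal V}(\widehat\Theta_I\oplus v)^{2\epsilon/\sqrt n}.$$

Let $S:=\min_{v\in\mathcal V}[-V-v]_+$ and $T:=\max_{v\in\mathcal V}[V+v]_+$, with $S=\infty$ and $T=0$ for an empty list. Call the rule *sound* if

$$\mathbb P(S\le\epsilon)\ge1-\alpha,\qquad\mathbb P(T\le r-3\epsilon)\ge\beta. \tag{B.4}$$

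Call it *strictly sound* if this holds with all four inequality signs made strict.

The sample counterparts $S_n,T_n$ converge in law to $S,T$ by Lemma 3.4. The reported set covers when $S_n\le2\epsilon$, and its scaled excess is at most $T_n+2\epsilon$. So a sound rule is valid and has $Q_\beta\le r$.

*Step 2: margins with room to spare.* Fix $r^*<r_0<r_1<r$ with $r$ rational. (The value $r^*$ is finite, as $w=r/2$ shows for large $r$.) Write $(1-\alpha,\beta)$ as a convex combination, with positive weights, of points $(x_i,y_i)$ in the closure of $R(r_0)$.

Let $a:=(r_1-r_0)/2$ and $\pi(x):=\Psi(\Psi^{-1}(x)+a/\sigma)$. Replacing $w$ by $w+a$ and using (A.3) shows that each $(\pi(x_i),\pi(y_i))$ lies in the closure of $R(r_1)$.

Since $1-\alpha+\beta>1$, some $i$ has $x_i+y_i>1$. By (3) this point is not $(1,1)$. It therefore has a coordinate in $(0,1)$, which $\pi$ strictly increases. So $\mathcal R(r_1)$ contains a point that dominates $(1-\alpha,\beta)$, strictly in at least one coordinate. The margins $w\equiv\pm\infty$ give the points $(1,0)$ and $(0,1)$. Mixing in a little of one of them makes both coordinates strict.

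It follows that a finite mixture of points $(\Gamma(w),\Gamma(r_1-w))$ strictly dominates $(1-\alpha,\beta)$. Moving in the direction $(1,1)$ to an edge of their convex hull leaves two margins $w_1,w_2$. The mixing weight $\lambda$ may be taken rational.

*Step 3: a strictly sound rule.* Take a rational $\epsilon\in(0,(r-r_1)/4)$. Rational polynomial fields are dense in $\mathcal C$. Consider those at distance less than $\epsilon$ from $H_{w_j}$. The open $\epsilon$-balls around them cover $H_{w_j}$. Hence a finite list $\mathcal V_j$ of them makes $\mathbb P(\min_{v\in\mathcal V_j}\|V+v\|_\infty<\epsilon)$ at least $\Gamma(w_j)$, up to an arbitrarily small error. On that event $S<\epsilon$. On the event $V\in H_{r_1-w_j}$, we have $T\le r_1+\epsilon<r-3\epsilon$. For large enough lists the rule is strictly sound.

*Step 4: selection.* Enumerate the rules, and define $C^{(K)}$ as follows. Use the first $\lceil\sqrt n\rceil$ observations to compute bootstrap estimates of the probabilities in (B.4) for the first $K$ rules. Accept a rule if its estimates satisfy (B.4). Apply the first accepted rule with the smallest $r$ to the remaining observations. If no rule is accepted, apply the Hausdorff ball to them. The ball is valid by Theorem 5.1(a), whose proof does not use the present result.

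By Lemma 3.4 and the portmanteau theorem, with probability tending to one, every accepted rule is sound and every strictly sound rule among the first $K$ is accepted. By contiguity this also holds under $P_{n,s}^n$.

The second subsample is a fraction of the data tending to one, so Lemma 3.4 applies to it unchanged. It is independent of the selection, which has finitely many outcomes. Hence $C^{(K)}$ is valid. Moreover, $Q_\beta(C^{(K)})\le r$ once the first $K$ rules include the one from Step 3. Since $r>r^*$ was an arbitrary rational, part (a) completes the proof. □

### B.3. Proofs for Section 5

*Proof of Theorem 5.1.* Write $c_1:=c(z_1)>0$. The variable $[-V]$ has the law of $M$, and $F$ is continuous and strictly increasing at $c_1$. Lemma 3.4 with $v=0$ gives $\zeta_n\to c_1$ in probability under $P_0$, and hence under $P_{n,s}^n$ by contiguity. Coverage is the event $\sqrt n\,\vec d(\Theta_{n,s},\widehat\Theta_I)\le\zeta_n$. Its probability tends to $F(c_1)=1-\alpha$.

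The ball is the union of the sets $\widehat\Theta_I\oplus v$ over constant fields with $\|v\|\le\zeta_n$. Both $\sqrt n\,\vec d(\widehat\Theta_I\oplus v,\Theta_{n,s})$ and $[V+v]_+$ are 1-Lipschitz in $v$. Applying Lemma 3.4 on finite nets of $\{\|v\|\le c_1\}$ gives

$$\sqrt n\,\vec d(C_n^H,\Theta_{n,s})\rightsquigarrow\sup_{\|v\|\le c_1}[V+v]_+=(c_1+M)_+ \tag{B.5}$$

for every $s$. Since $c_1+c(z_2)\ge2\sigma\bar z>0$, the $\beta$-quantile of this limit is $c_1+c(z_2)$. The portmanteau theorem now gives (a).

Theorem 4.1(a) and Lemma 4.2 yield

$$2c(\bar z)\le r^*\le c(z_1)+c(z_2).$$

The two ends coincide when $z_1=z_2$, which proves (b).

For (c), let $z_+:=\max\{z_1,z_2\}$. Monotonicity of $c$ and (A.4) give $c(z_1)+c(z_2)\le c(\bar z)(1+z_+/\bar z)$. The ratio is therefore at most $(\bar z+z_+)/(2\bar z)$, which equals (1). Proposition 5.3 shows that this value is approached. □

*Proof of Corollary 5.2.* Let $b:=c(z_1/2)$. Since $d_H\ge\vec d$, every valid $C$ has $Q^H(C)\ge2b$. By (A.4), $b\le c_1\le2b$ and $c(2z_1)\le4b$.

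One directed distance for the ball has the limit (B.5). The other equals $(\sqrt n\,\vec d(\Theta_{n,s},\widehat\Theta_I)-\zeta_n)_+$ and has the limit $([-V]-c_1)_+$. The probabilities that these limits exceed $3b$ sum to at most

$$\mathbb P(M>b)+\mathbb P(M>4b)\le\Psi(-z_1/2)+\Psi(-2z_1).$$

For $\alpha\le1/4$ we have $z_1\ge0.674$, so this is below $0.37+0.09<1/2$. Hence $Q^H(C^H)\le3b$. □

*Proof of Proposition 5.3.* Let $\Theta:=[-\frac14,\frac N2-\frac14]$ and $p_i:=(i-1)/2$ for $i\le N$. Take a smooth partition of unity $\chi_1,\dots,\chi_N$ on $\Theta$ with $\chi_i(p_i)=1$, and put

$$m(\theta,x):=-\frac{\sin2\pi\theta}{2\pi}-\sum_{i=1}^N\chi_i(\theta)x_i .$$

Under $P_0$, let the coordinates of $X$ be independent $N(0,\sigma_i^2)$, with $\sigma_1=1$ and $\sigma_i=\bar z/\sqrt{2\log N}$ for $i\ge2$.

Then $\Theta_I=[p_1,p_2]\cup\dots\cup[p_{N-1},p_N]$. The slope $\Phi'(p_i)=\pm1$ equals the outward normal at $p_i$. By Lemma 3.2(a), $Y$ is a vector of independent $N(0,\sigma_i^2)$ variables. Assumption 3.1 holds.

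As $N\to\infty$, $\max_{i\ge2}Y_i\to\bar z$ in probability. Hence $c(z)\to\max\{z,\bar z\}$ for each $z$, and Theorem 5.1(a) gives the limit of $Q_\beta(C^H)$.

Next take $w_1=z_1+\epsilon$, $w_i=\bar z+\epsilon$ for $i\ge2$, and $r=2\bar z+2\epsilon$. Then

$$\Gamma(w)\to\Psi(z_1+\epsilon)>1-\alpha,\qquad\Gamma(r-w)\to\Psi(z_2+\epsilon)>\beta .$$

So $\limsup r^*\le2\bar z$. Lemma 4.2 gives $r^*\ge2c(\bar z)\ge2\bar z$.

Finally, fix $N$ and work under $P_0$. We have $C_n^S=\Theta[(D_n-\tau_n\widehat\sigma_n)/\sqrt n]$. The function $\widehat\sigma_n$ converges uniformly in probability to a continuous function equal to $\sigma_i$ at $p_i$. By (B.1),

$$\sqrt n\,\vec d(\Theta_I,C_n^S)\rightsquigarrow\max_i(-Y_i-\tau\sigma_i)_+,\qquad\sqrt n\,\vec d(C_n^S,\Theta_I)\rightsquigarrow\max_i(Y_i+\tau\sigma_i)_+ .$$

Coverage requires the first distance to vanish, so validity forces $\Psi(\tau)^N\ge1-\alpha$. The second limit is at least $Y_1+\tau$, so $Q_\beta(C^S)\ge\tau+z_2$. □
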